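\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed,enumitem}
\usepackage[round]{natbib}

\newmdtheoremenv{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cB}{\overline{\mathcal{B}}}

\title{Optimal Online Bookmaking for Any Stakes\\ and Any Family of Conditional Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{online bookmaking} game, a bookmaker revises the odds on an event with $K$ outcomes as bets arrive. Tal and Sabag found the minimax loss when there is one market and exactly one unit is staked per round. We remove both restrictions. The bookmaker may run any family of markets, each on a subset of the outcomes, with stakes refunded if the outcome falls outside the subset. After seeing the odds, the gambler chooses a market and an amount, subject to a stake limit and a turnover limit for each market. When the turnover limits are integer multiples of the stake limits, the optimal regret is the largest root of an explicit hypergraph matching polynomial, and we give a strategy that attains it. In particular, the loss of Tal and Sabag can be guaranteed without knowing the number or the sizes of the bets. For markets on pairs of outcomes, the regret is exactly the largest root of the matching polynomial of a graph. For all other families this remains true up to an additive term that does not depend on the turnover. The key step identifies the bookmaker's safe positions with Shearer's region from the Lov\'asz local lemma.
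\end{abstract}

\section{Introduction}

A bookmaker has to publish odds before it knows how much money they will attract. It can cap the size of a ticket and the total amount it accepts, but within these limits the customers decide. It also seldom offers just one market on an event. Next to the home/draw/away market on a football match there is often a \emph{draw no bet} market, in which only the two teams can be backed and stakes are returned after a draw. Each market has its own odds, but one outcome settles them all, so their risks must be managed together.

The online bookmaking game of \citet{bhatt} models one market that receives one unit of money in each of $T$ rounds. In round $t$ the bookmaker posts a probability vector $r_t$ on the $K$ outcomes, and the gambler divides the unit according to a probability vector $q_t$. If outcome $k$ occurs, the payout at fair odds is $\sum_t q_t(k)/r_t(k)$. Let $L^\star_{T,K}$ be the smallest worst-case payout that the bookmaker can guarantee. \citet{bhatt} proved that $L^\star_{T,2}=T+\sqrt T$. The main theorem of \citet{tal} states that, for every $K$, $L^\star_{T,K}$ is the largest root of
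\begin{equation}\label{eq:TS}
 \mathcal P_{T,K}(x)=\sum_{m=0}^K(-1)^m\binom Km\,T(T-1)\cdots(T-m+1)\,x^{K-m}.
\end{equation}
They also showed that the regret $R_{T,K}=L^\star_{T,K}-T$ satisfies $R_{T,K}/\sqrt T\to\beta_K$ for fixed $K$, where $\beta_K$ is the largest root of the Hermite polynomial $\mathrm{He}_K$.

We solve the game in which the gambler also chooses how much to stake and in which market. Two difficulties arise. The earlier solutions select the odds that equalize the loss over all unit bets on a single outcome. When the stake is unknown, the same odds must be safe for bets of every size, and a small bet leaves a fractional number of ``rounds'', where the earlier recursion is undefined. In addition, overlapping markets destroy the symmetry among outcomes behind \eqref{eq:TS}. We handle both by describing the remaining betting opportunities with nonnegative weights on subsets of outcomes. The weights add across markets and are linear in the remaining turnover.

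The two papers above are the closest to ours. We take from them the use of single-outcome bets for lower bounds, and from \citet{tal} the residual vectors and the opportunistic viewpoint. Other work on dynamic odds assumes a stochastic model of the customers \citep{lorig,zhu}. Our tools have two sources. The first is the theory of matching polynomials \citep{heilmann} and polymer partition functions \citep{gruber}, whose positivity region was studied by \citet{shearer} and \citet{scott}. This region was recently also used to analyze a Maker--Breaker game \citep{chen}. The second is the use of operators $1-\partial$ to track rank-one updates \citep{bss,mss}, whose logarithms underlie finite free cumulants \citep{arizmendi}. In particular, \citet{st} used the polynomial in \eqref{eq:schedule} below to prove a lower bound for online vector sparsification. To our knowledge, neither tool has been applied to bookmaking.

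\paragraph{Contributions}
\begin{itemize}
\item We determine the optimal regret for any family of conditional markets with any stake limits (Theorem~\ref{thm:main}). The theorem of \citet{tal} is the case of one market and unit bets. Even for one market our statement is stronger, because it allows bets of unknown sizes (Corollary~\ref{cor:stakes}).
\item We show that the regret is the largest matching root of a weighted graph, up to an explicit additive term (Theorem~\ref{thm:graph}). This turns the Hermite limit into a two-sided bound for all $T$ and $K$.
\item We give an explicit optimal strategy from any initial liabilities (Theorem~\ref{thm:alg}). For one market the odds take $O(K^2)$ operations per bet.
\item If the bookmaker sees the size of a bet before quoting, we show that a bound on the sum of the squared stakes can replace the bound on the turnover (Theorem~\ref{thm:quote}).
\end{itemize}

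\paragraph{Paper Structure}
Section~\ref{sec:setting} defines the game and Section~\ref{sec:results} states the results. Section~\ref{sec:proofs} contains the main arguments, and Section~\ref{sec:conclusions} lists what remains open. Supporting proofs are in the appendices.

\section{Problem Setting}\label{sec:setting}

\subsection{Preliminaries}

\paragraph{Notation}
The set of outcomes is $[K]=\{1,\dots,K\}$, with $K\ge2$. We write $v(k)$ for a coordinate of $v\in\R^K$, $\e_k$ for a standard basis vector, $\one_S$ for the indicator vector of $S$, and $\one=\one_{[K]}$. Inequalities between vectors are coordinatewise. We abbreviate $W\cup\{k\}$ and $W\setminus\{k\}$ to $W+k$ and $W-k$. The set $\Delta(S)$ consists of the probability vectors whose support is exactly $S$. If $r\in\Delta(S)$ and $q$ vanishes outside $S$, then $q\oslash r$ equals $q(k)/r(k)$ on $S$ and zero elsewhere. Finally, $\sigma_m$ is the elementary symmetric polynomial of degree $m$, and $h^{\underline m}=h(h-1)\cdots(h-m+1)$ for real $h$.

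\begin{definition}[Matching Polynomial]
A \emph{weight system} $c$ assigns a number $c_A\ge0$ to every $A\subseteq[K]$ with $|A|\ge2$. A \emph{matching} in $U\subseteq[K]$ is a possibly empty family $\mathcal M$ of pairwise disjoint subsets of $U$, each of size at least two. Define
\[
 Z_U(v;c)=\sum_{\mathcal M\text{ matching in }U}\ \prod_{A\in\mathcal M}(-c_A)\prod_{k\in U\setminus\bigcup\mathcal M}v(k),
 \qquad Z=Z_{[K]}.
\]
For $s\in\R^K$, let $\lambda(s;c)$ be the largest real root of $x\mapsto Z(x\one-s;c)$, and put $\lambda(c)=\lambda(0;c)$. Lemma~\ref{lem:region} shows that this root exists.
\end{definition}

\begin{example}
We have $Z_\emptyset=1$ and $Z_{\{k\}}=v(k)$. For $K=3$,
\[
 Z(v;c)=v(1)v(2)v(3)-c_{\{2,3\}}v(1)-c_{\{1,3\}}v(2)-c_{\{1,2\}}v(3)-c_{\{1,2,3\}}.
\]
If only pairs have nonzero weight, then $Z(x\one;c)$ is the usual matching polynomial of an edge-weighted graph.
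\end{example}

\subsection{Problem Formulation}

A \emph{book} consists of $M$ markets. Market $i$ has a set of outcomes $S_i\subseteq[K]$ with $|S_i|\ge2$, a \emph{stake limit} $w_i>0$, and a \emph{volume} $T_i\ge0$. The volume is measured in units of the stake limit, so the market accepts a total turnover of at most $T_iw_i$. The sets $S_i$ may overlap or coincide.

In each round, the bookmaker posts odds $r_i\in\Delta(S_i)$ for every market whose volume is not exhausted. The gambler then either stops or places one \emph{bet}. A bet consists of a market $i$ and a vector $q\ge0$ that vanishes outside $S_i$ and has stake $0<\|q\|_1\le w_i$. It is legal if it respects the turnover limit. The bookmaker observes the bet before the next round. The number of rounds is neither bounded nor announced.

If the outcome $k$ lies in $S_i$, the bookmaker keeps the stake and pays $q(k)/r_i(k)$. Otherwise it returns the stake. Thus a bet $q$ at odds $r\in\Delta(S)$ causes the vector of net losses
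\begin{equation}\label{eq:loss}
 \ell(q,r)=q\oslash r-\|q\|_1\one_S .
\end{equation}
A strategy $\Psi$ maps the past bets to the next odds. Writing $\ell_t$ for the vector \eqref{eq:loss} in round $t$, the \emph{optimal regret} is
\begin{equation}\label{eq:regret}
 R^\star=\inf_\Psi\ \sup_{\text{finite legal sequences of bets}}\ \max_{k\in[K]}\ \sum_t\ell_t(k).
\end{equation}
The benchmark is a bookmaker that knows the bets in advance, prices each market in proportion to the money placed in it, and loses nothing. We work with fair odds and treat overround in Remark~\ref{rem:overround}.

The game of \citet{tal} has $M=1$, $S_1=[K]$, $w_1=1$ and $T_1=T$, and it requires exactly $T$ bets of stake one. Its payout is the net loss plus $T$.

\subsection{Opportunistic Regret}

During the game, the position is described by the \emph{state} $s\in\R^K$ of accumulated net losses and the vector $h=(h_1,\dots,h_M)$ of remaining volumes. A bet $q$ in market $i$ adds $\ell(q,r_i)$ to $s$ and subtracts $\|q\|_1/w_i$ from $h_i$. The \emph{optimal opportunistic regret} $R^\star_h(s)$ is defined by \eqref{eq:regret}, with volumes $h$ and objective $\max_k\{s(k)+\sum_t\ell_t(k)\}$.

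\section{Main Results}\label{sec:results}

To a market with outcome set $S$ and stake limit $w$ we attach the weight system
\begin{equation}\label{eq:kappa}
 \kappa^{S,w}_A=\begin{cases}(|A|-1)!\,w^{|A|}&\text{if }A\subseteq S,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
For a book, put $\kappa^i=\kappa^{S_i,w_i}$ and $c(h)=\sum_ih_i\kappa^i$.

\begin{theorem}[The Optimal Regret]\label{thm:main}
For every book with integer volumes $T=(T_1,\dots,T_M)$, the optimal regret $R^\star$ is the largest real root of
\begin{equation}\label{eq:main}
 Z(x\one;c(T))=\sum_{\mathcal M\text{ matching in }[K]}x^{K-|\bigcup\mathcal M|}
 \prod_{A\in\mathcal M}\Bigl(-(|A|-1)!\sum_{i:\,A\subseteq S_i}T_iw_i^{|A|}\Bigr).
\end{equation}
The value is the same if the gambler must always stake the full limit on a single outcome, and must use up the volumes in any prescribed order known to the bookmaker.
\end{theorem}

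The second statement says that the gambler gains nothing by choosing the order of the markets and the sizes of the bets during play. For one market on $[K]$ with limit one, the polynomial \eqref{eq:main} equals $\mathcal P_{T,K}(x+T)$. This gives the main theorem of \citet{tal} under a weaker hypothesis.

\begin{corollary}[Unknown Stakes]\label{cor:stakes}
Let $T$ be a positive integer. Suppose that the gambler may place any number of bets on $[K]$, each of stake at most one and of total stake at most $T$, choosing every stake after seeing the odds. Then the optimal worst-case payout is $L^\star_{T,K}$, the largest root of \eqref{eq:TS}.
\end{corollary}

Here are three further special cases.
\begin{itemize}
\item \emph{Unequal rounds.} If the known amounts $w_1,\dots,w_M$ are staked on $[K]$ in $M$ successive rounds, the optimal payout is the largest root of
\begin{equation}\label{eq:schedule}
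 \prod_{i=1}^M\Bigl(1-w_i\frac{d}{dx}\Bigr)x^K=\sum_{m=0}^K(-1)^mK^{\underline m}\,\sigma_m(w_1,\dots,w_M)\,x^{K-m}.
\end{equation}
So it does not matter whether the heavy betting comes early or late. For $K=2$ the payout is $\sum_iw_i+(\sum_iw_i^2)^{1/2}$.
\item \emph{Draw no bet.} For $K=3$, $S_1=\{1,2,3\}$ and $S_2=\{1,2\}$, the regret is the largest root of
\[
 x^3-(3T_1w_1^2+T_2w_2^2)\,x-2T_1w_1^3.
\]
\item \emph{Markets on pairs.} Let the markets be the edges of a graph on $[K]$, with unit limits and volumes. Then the regret is exactly the largest root of the matching polynomial of the graph. For the complete graph this root is $\beta_K$.
\end{itemize}

The last case approximates every other one. Given a book, let $G$ be the weighted graph on $[K]$ with edge weights
\[
 g_{\{j,k\}}=\sum_{i:\,j,k\in S_i}T_iw_i^2 .
\]
Let $\lambda(G)$ be the largest root of its matching polynomial, and let $d=\max_k\sum_{j\ne k}g_{\{j,k\}}$ be its largest weighted degree.

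\begin{theorem}[The Regret and the Matching Root]\label{thm:graph}
For every book with integer volumes,
\[
 \lambda(G)\ \le\ R^\star\ \le\ \lambda(G)+b,\qquad\text{where } b=\max_i\,(|S_i|-2)\,w_i .
\]
Consequently $\sqrt d\le R^\star\le2\sqrt d+b$. If $S_i=[K]$ for all $i$, then with $Q=\sum_iT_iw_i^2$,
\begin{equation}\label{eq:hermite}
 \beta_K\sqrt Q\ \le\ R^\star\ \le\ \beta_K\sqrt Q+(K-2)\max_iw_i .
\end{equation}
\end{theorem}

The quantities $d$ and $b$ are local. For unit markets on the edges of a $d$-regular graph, the regret is at most $2\sqrt d$ however many outcomes there are.

For unit stakes on $[K]$, \eqref{eq:hermite} reads
\[
 0\ \le\ R_{T,K}-\beta_K\sqrt T\ \le\ K-2 .
\]
Since $\beta_K\ge\sqrt{K-1}$, it follows that $R_{T,K}\sim\beta_K\sqrt T$ whenever $K=o(T)$. In this case \eqref{eq:TS} is a Laguerre polynomial up to a constant factor, and many estimates of its zeros are known \citep[e.g.,][]{krasikov}. The content of Theorem~\ref{thm:graph} is that the comparison holds for every book. The term $b$ cannot be replaced by $\alpha b$ with a constant $\alpha<1$, because $R_{1,K}=K-1$ while $\beta_K\le2\sqrt{K-1}$.

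\subsection{The Optimal Bookmaking Strategy}

At position $(s,h)$, we call $\lambda(s;c(h))$ the \emph{level} and $v=\lambda(s;c(h))\one-s$ the \emph{residual vector}. For a market with $h_i>0$, put $\tau_i=\min\{1,h_i\}$ and $u_i=v+\tau_iw_i\one_{S_i}$. The strategy posts
\begin{equation}\label{eq:odds}
 r_i(k)=\lim_{\varepsilon\downarrow0}\
 \frac{Z_{[K]-k}\bigl(u_i+\varepsilon\one;\,c(h)-\tau_i\kappa^i\bigr)}
 {\sum_{j\in S_i}Z_{[K]-j}\bigl(u_i+\varepsilon\one;\,c(h)-\tau_i\kappa^i\bigr)},\qquad k\in S_i .
\end{equation}
The limit matters only if the denominator vanishes at $\varepsilon=0$.

\begin{mdframed}
\textbf{Algorithm 1: Bookmaking with Unknown Stakes}

\noindent Input: a book, a state $s$ and volumes $h$ (at the start of the game, $s=0$ and $h=T$).

\noindent Repeat until the gambler stops:
\begin{enumerate}[nosep]
\item Set $v\gets\lambda(s;c(h))\one-s$.
\item Post the odds \eqref{eq:odds} in every market $i$ with $h_i>0$.
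\item On receiving a bet $q$ in market $i$, set $s\gets s+\ell(q,r_i)$ and $h_i\gets h_i-\|q\|_1/w_i$.
\end{enumerate}
\end{mdframed}

\begin{theorem}[Opportunistic Regret and Algorithm]\label{thm:alg}
For every book, every $s\in\R^K$ and all real volumes $h\ge0$, the odds \eqref{eq:odds} are well defined and lie in $\Delta(S_i)$. Under Algorithm~1 the level never increases, and it is always at least $\max_ks(k)$. Moreover,
\[
 \lambda\bigl(s;c(\lfloor h\rfloor)\bigr)\ \le\ R^\star_h(s)\ \le\ \lambda\bigl(s;c(h)\bigr).
\]
In particular, at every position with integer $h$ we have $R^\star_h(s)=\lambda(s;c(h))$, and Algorithm~1 is optimal from that position.
\end{theorem}

\begin{remark}[Fractional Volumes]
Integrality cannot be dropped from Theorem~\ref{thm:main}. For $K=2$, one market with limit $1$ and volume $1/2$ defines the same game as one with limit $1/2$ and volume $1$. Its regret is therefore $1/2$, whereas the first description gives the root $1/\sqrt2$.
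\end{remark}

\begin{remark}[Overround]\label{rem:overround}
Suppose that the payouts of market $i$ are divided by an overround $\Gamma_i\ge1$. A bet then causes the net loss $\ell(q/\Gamma_i,r_i)-(1-1/\Gamma_i)\|q\|_1\one_{S_i}$. If the volumes are integers and must be used up, as in \citet{tal}, the last terms sum to the fixed vector $s=-\sum_i(1-1/\Gamma_i)T_iw_i\one_{S_i}$. The gambler in the proof of Theorem~\ref{thm:alg} does use up the volumes. Hence the optimal worst-case net loss is $\lambda(s;c(T))$, computed with the limits $w_i/\Gamma_i$. This includes an overround that changes over time according to a known schedule.
\end{remark}

\begin{remark}[Computational Complexity]\label{rem:complexity}
For one market on $[K]$ with limit one, \eqref{eq:odds} becomes
\begin{equation}\label{eq:single}
 r(k)\ \propto\ \sum_{m=0}^{K-1}(-1)^m\,\bigl(\max\{h-1,0\}\bigr)^{\underline m}\ \sigma_{K-1-m}\bigl((v(j)+h)_{j\ne k}\bigr).
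\end{equation}
This extends the odds of \citet{tal} to real $h$, and it takes $O(K^2)$ arithmetic operations. For a general book the odds take $3^K\operatorname{poly}(K,M)$ operations. Keeping the initial level in place of Step~1 preserves the initial guarantee, so one root computation suffices for the whole game. For general books, deciding whether $R^\star_h(s)\le x$ is $\#\mathrm P$-hard, already for markets on pairs with unit limits and volumes. These claims are proved in Appendix~\ref{app:complexity}.
\end{remark}

\subsection{Odds Quoted on Request}

Less advance information is needed if the gambler has to ask for a quote. In this variant, each round begins with a \emph{request} $(S_t,w_t)$. The bookmaker answers with $r_t\in\Delta(S_t)$, and the gambler divides the stake $w_t$ over $S_t$. The bookmaker knows only that the complete sequence of requests will belong to a given family $\mathcal F$ of finite sequences. Regret is defined as before.

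\begin{theorem}[Unknown Schedules]\label{thm:quote}
Let $\bar c$ be a weight system with $\sum_t\kappa^{S_t,w_t}\le\bar c$ for every sequence in $\mathcal F$. Then the bookmaker can guarantee regret at most $\lambda(\bar c)$. This is optimal if some sequence in $\mathcal F$ has $\sum_t\kappa^{S_t,w_t}=\bar c$.

In particular, let $Q$ be a positive integer, and suppose it is known only that $S_t=[K]$, $w_t\le1$ and $\sum_tw_t^2\le Q$. Then the optimal regret is exactly $R_{Q,K}$.
\end{theorem}

In the second statement the total amount staked can be arbitrarily large.

\section{Proofs and Key Ideas}\label{sec:proofs}

Section~\ref{sec:region} introduces a region of residual vectors. Section~\ref{sec:round} shows that the bookmaker can stay inside the region, and that the gambler can keep an outside vector outside. Section~\ref{sec:mainproofs} deduces the main results.

\subsection{The Safe Region}\label{sec:region}

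\begin{definition}[Safe Region]
For $W\subseteq[K]$, let
\[
 \B_W(c)=\{v\in\R^K:\ Z_U(v;c)>0\text{ for all }U\subseteq W\}.
\]
The \emph{safe region} is $\B(c)=\B_{[K]}(c)$. We write $\cB(c)$ for the set of $v$ such that $v+\varepsilon\one\in\B(c)$ for all $\varepsilon>0$.
\end{definition}

Note that $\B(c)\subseteq\B(0)=(0,\infty)^K$. For $k\notin W$ and $v\in\B_W(c)$, define the \emph{threshold}
\begin{equation}\label{eq:phi}
 \phi_{k,W}(v;c)=\sum_{\emptyset\ne B\subseteq W}c_{B+k}\,\frac{Z_{W\setminus B}(v;c)}{Z_W(v;c)}\ \ge\ 0,
 \qquad \phi_k=\phi_{k,[K]-k}.
\end{equation}
Both the threshold and membership in $\B_W(c)$ depend only on the coordinates of $v$ in $W$. Sorting the matchings in $W+k$ by the set that covers $k$, if there is one, gives
\begin{equation}\label{eq:rec}
 Z_{W+k}=\bigl(v(k)-\phi_{k,W}\bigr)\,Z_W .
\end{equation}

\begin{lemma}[Structure of the Safe Region]\label{lem:region}
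Let $c$ be a weight system and $W\subseteq[K]$. The statements involving $k$ apply to every $k\notin W$.
\begin{enumerate}[label=(\alph*)]
\item Let $v\in\B_W(c)$, $v'\ge v$ and $0\le c'\le c$, and put $(v_t,c_t)=(1-t)(v',c')+t(v,c)$. Then $v_t\in\B_W(c_t)$ for all $t\in[0,1]$, and $t\mapsto\phi_{k,W}(v_t;c_t)$ is nondecreasing and convex.
\item If $v\in\B_W(c)$ and $U\subseteq W$, then $\phi_{k,U}(v;c)\le\phi_{k,W}(v;c)$. Moreover, $v\in\B_{W+k}(c)$ if and only if $v\in\B_W(c)$ and $v(k)>\phi_{k,W}(v;c)$.
\item The set $\B_W(c)$ is convex, and $\phi_{k,W}(\cdot\,;c)$ is convex on it.
\item For every $s$, the root $\lambda(s;c)$ exists and is at least $\max_js(j)$. Furthermore, $x\one-s\in\B(c)$ if and only if $x>\lambda(s;c)$.
\end{enumerate}
\end{lemma}

After division by $\prod_{k\in U}v(k)$, the polynomial $Z_U$ is the independence polynomial of the intersection graph of the sets $A\subseteq U$, evaluated at the negative activities $-c_A/\prod_{k\in A}v(k)$. So $\B(c)$ is Shearer's region in other coordinates, and Lemma~\ref{lem:region} is essentially known \citep{shearer,scott}. Appendix~\ref{app:region} gives a direct proof of the form we need.

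\subsection{One Round of the Game}\label{sec:round}

Fix a market $(S,w)$. Write $\kappa=\kappa^{S,w}$ and $\delta=w\sum_{k\in S}\partial_k$, where $\partial_k=\partial/\partial v(k)$. We apply these operators only to polynomials that are affine in each variable. On such polynomials $\partial_k^2=0$, so every power series in $\delta$ terminates. Also, $\partial_kZ_U$ equals $Z_{U-k}$ if $k\in U$ and zero otherwise. The following identity explains the weights \eqref{eq:kappa}.

\begin{lemma}[Adding Volume]\label{lem:operator}
For every weight system $c$, every real $\theta\ge0$ and every $U\subseteq[K]$,
\[
 Z_U(v;c+\theta\kappa)=\bigl[(1-\delta)^\theta Z_U(\cdot\,;c)\bigr](v+\theta w\one_S),
\]
where $(1-\delta)^\theta$ is given by the binomial series.
\end{lemma}

\begin{proof}
Let $\partial_A=\prod_{k\in A}\partial_k$. Since $\partial_A\partial_B=0$ whenever $A$ and $B$ intersect,
\[
 Z_U(v;c)=\prod_A(1-c_A\partial_A)\prod_{k\in U}v(k)=\exp\Bigl(-\sum_Ac_A\partial_A\Bigr)\prod_{k\in U}v(k).
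\]
Similarly, $\delta^n=n!\,w^n\sum_{A\subseteq S,\,|A|=n}\partial_A$, and therefore
\[
 \sum_A\kappa_A\partial_A=\sum_{n\ge2}\frac{\delta^n}{n}=-\delta-\log(1-\delta).
\]
All the operators commute, so $Z_U(\cdot\,;c+\theta\kappa)=e^{\theta\delta}(1-\delta)^\theta Z_U(\cdot\,;c)$. By Taylor's formula, $e^{\theta\delta}$ translates the argument by $\theta w\one_S$.
\end{proof}

\begin{lemma}[The Gambler's Move]\label{lem:gambler}
If $v\notin\B(c+\kappa)$, then for every $r\in\Delta(S)$ there is a $k\in S$ such that $v-\ell(w\e_k,r)\notin\B(c)$.
\end{lemma}

\begin{proof}
Choose $U$ with $Z_U(v;c+\kappa)\le0$, and put $u=v+w\one_S$. Then $v-\ell(w\e_k,r)=u-w\e_k/r(k)$. As $Z_U$ is affine in each variable, Lemma~\ref{lem:operator} gives
\[
 \sum_{k\in S}r(k)\,Z_U\Bigl(u-\frac{w\e_k}{r(k)};\,c\Bigr)
 =Z_U(u;c)-w\sum_{k\in S}\partial_kZ_U(u;c)=Z_U(v;c+\kappa)\le0 .
\]
Hence some term on the left is nonpositive.
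\end{proof}

The next lemma is the central step. It shows that the odds designed for the largest admissible stake are safe for all smaller stakes as well.

\begin{lemma}[The Bookmaker's Move]\label{lem:bookmaker}
Let $0<\tau\le1$, $c\ge\tau\kappa$ and $v\in\cB(c)$. Put $u=v+\tau w\one_S$ and $c^-=c-\tau\kappa$, and for $\varepsilon>0$ define
\[
 r^\varepsilon(k)=\frac{Z_{[K]-k}(u+\varepsilon\one;c^-)}{\sum_{j\in S}Z_{[K]-j}(u+\varepsilon\one;c^-)},\qquad k\in S.
\]
Then $r=\lim_{\varepsilon\downarrow0}r^\varepsilon$ exists and lies in $\Delta(S)$. For every $\theta\in(0,\tau]$ and every bet $q$ on $S$ with stake $\theta w$,
\[
 v-\ell(q,r)\in\cB(c-\theta\kappa).
\]
\end{lemma}

\begin{proof}
In Steps 1--3 we assume that $v\in\B(c)$ and prove that $v-\ell(q,r)\in\B(c-\theta\kappa)$. In this case $u\in\B(c^-)$ by Lemma~\ref{lem:region}(a), so $r$ is obtained by setting $\varepsilon=0$.

\emph{Step 1: the largest stake.} Since $0<\tau\le1$, the binomial series has the form $(1-\delta)^\tau=1-\tau\delta-\sum_{n\ge2}a_n\delta^n$ with all $a_n\ge0$. All partial derivatives of $Z_U(\cdot\,;c^-)$ are nonnegative at $u$. Lemma~\ref{lem:operator} therefore gives, for every $U$,
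\begin{equation}\label{eq:key}
 0<Z_U(v;c)\le Z_U(u;c^-)-\tau w\sum_{j\in S\cap U}Z_{U-j}(u;c^-).
\end{equation}
Take $U=[K]$, divide by $Z_{[K]-k}(u;c^-)$, and use \eqref{eq:rec}. We obtain
\begin{equation}\label{eq:end}
 \frac{\tau w}{r(k)}<u(k)-\phi_k(u;c^-),\qquad k\in S .
\end{equation}

\emph{Step 2: smaller stakes.} Fix $k\in S$. By Lemma~\ref{lem:region}(a), applied with $(v',c')=(u,c^-)$, we have $v+\theta w\one_S\in\B(c-\theta\kappa)$ for $\theta\in[0,\tau]$, and
\[
 f(\theta)=v(k)+\theta w-\frac{\theta w}{r(k)}-\phi_k\bigl(v+\theta w\one_S;\,c-\theta\kappa\bigr)
\]
is concave on this interval. We have $f(0)>0$ because $v\in\B(c)$, and $f(\tau)>0$ by \eqref{eq:end}. Thus $f$ is positive on $[0,\tau]$. The vector
\[
 y_k=v+\theta w\one_S-\frac{\theta w}{r(k)}\,\e_k
\]
agrees with $v+\theta w\one_S$ outside coordinate $k$, and $y_k(k)-\phi_k(y_k;c-\theta\kappa)=f(\theta)>0$. By Lemma~\ref{lem:region}(b), $y_k\in\B(c-\theta\kappa)$.

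\emph{Step 3: divided bets.} If $\|q\|_1=\theta w$, then
\[
 v-\ell(q,r)=\sum_{k\in S}\frac{q(k)}{\theta w}\,y_k .
\]
This is a convex combination, so it lies in $\B(c-\theta\kappa)$ by Lemma~\ref{lem:region}(c).

\emph{Step 4: the boundary.} Now let $v\in\cB(c)$. Steps 1--3 apply to $v+\varepsilon\one$, with odds $r^\varepsilon$. Each $r^\varepsilon(k)$ is a rational function of $\varepsilon$ with values in $(0,1)$, so it converges as $\varepsilon\downarrow0$. By \eqref{eq:end} and $\phi_k\ge0$ we have $r^\varepsilon(k)>\tau w/(u(k)+\varepsilon)$. Hence the limit $r$ lies in $\Delta(S)$. Given $\eta>0$, for all sufficiently small $\varepsilon$,
\[
 v+\eta\one-\ell(q,r)\ \ge\ v+\varepsilon\one-\ell(q,r^\varepsilon)\ \in\ \B(c-\theta\kappa).
\]
By Lemma~\ref{lem:region}(a), the left side lies in $\B(c-\theta\kappa)$ too, as required.
\end{proof}

For integer $h$, Lemmas~\ref{lem:gambler} and~\ref{lem:bookmaker} imply that $\cB(c(h))$ is exactly the set of coordinatewise bounds that the bookmaker can enforce on its future net losses. Its boundary takes the place of the Bellman--Pareto frontier of \citet{tal}.

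\subsection{Proofs of Main Results}\label{sec:mainproofs}

We prove Theorem~\ref{thm:alg} first, since Theorem~\ref{thm:main} follows from it. Theorem~\ref{thm:graph} is proved in Appendix~\ref{app:graph}.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
By Lemma~\ref{lem:region}(d), $x\one-s\in\cB(c)$ if and only if $x\ge\lambda(s;c)$. At position $(s,h)$, let $x$ be the level, so that $v=x\one-s\in\cB(c(h))$. For every market with $h_i>0$ we have $c(h)\ge\tau_i\kappa^i$, and \eqref{eq:odds} is the vector $r$ of Lemma~\ref{lem:bookmaker}. A legal bet in this market has stake $\theta w_i$ with $0<\theta\le\tau_i$. It leads to a position $(s',h')$ with $c(h')=c(h)-\theta\kappa^i$. Lemma~\ref{lem:bookmaker} gives $x\one-s'\in\cB(c(h'))$, so the new level is at most $x$. By Lemma~\ref{lem:region}(d), the level always bounds every coordinate of the state. This proves the claims about Algorithm~1 and the upper bound.

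For the lower bound, fix any bookmaker strategy. Let $n=\lfloor h\rfloor$ and $x=\lambda(s;c(n))$, so that $x\one-s\notin\B(c(n))$. Fix any sequence of markets in which market $i$ occurs $n_i$ times. The gambler follows this sequence and each time stakes the full limit on the outcome supplied by Lemma~\ref{lem:gambler}. By induction, the final state $s'$ satisfies $x\one-s'\notin\B(0)=(0,\infty)^K$. That is, $\max_ks'(k)\ge x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:stakes}]
Apply Theorem~\ref{thm:alg} with $s=0$ and $h=T$. The gambler in its lower bound obeys all the restrictions in the second statement of Theorem~\ref{thm:main}, so these restrictions do not change the value.

For one market on $[K]$ with limit one, $\delta^m\prod_{k\in U}v(k)=m!\,\sigma_{|U|-m}((v(k))_{k\in U})$. Lemma~\ref{lem:operator} with $c=0$ gives
\begin{equation}\label{eq:symmetric}
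 Z_U(v;h\kappa)=\sum_{m=0}^{|U|}(-1)^mh^{\underline m}\,\sigma_{|U|-m}\bigl((v(k)+h)_{k\in U}\bigr).
\end{equation}
In particular $Z(x\one;T\kappa)=\mathcal P_{T,K}(x+T)$. The payout is the net loss plus the total stake. The total stake is always at most $T$, and it equals $T$ in the lower bound. This proves the corollary. Formula \eqref{eq:schedule} follows in the same way, by applying Lemma~\ref{lem:operator} once for each market and noting that $\sum_k\partial_k$ acts as $d/dx$ on the line $v=x\one$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quote}]
The bookmaker maintains $v=\lambda(\bar c)\one-s$ and $c=\bar c-\sum_t\kappa^{S_t,w_t}$, where the sum runs over the completed rounds. Initially $v\in\cB(c)$. When a request $(S,w)$ arrives, the hypothesis on $\bar c$ gives $c\ge\kappa^{S,w}$. The bookmaker quotes the odds of Lemma~\ref{lem:bookmaker} with $\tau=1$, and the case $\theta=1$ of that lemma preserves $v\in\cB(c)$. Thus $v\ge0$ throughout, which is the upper bound. If a sequence attains $\bar c$, the gambler follows it and applies Lemma~\ref{lem:gambler} in every round, as above.

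For the last statement, $w_t\le1$ implies $\sum_tw_t^n\le Q$ for all $n\ge2$. So we may take $\bar c=Q\kappa^{[K],1}$, which is attained by $Q$ unit stakes.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The exact solution of online bookmaking extends from one market with unit bets to overlapping conditional markets with bets of unknown sizes. The book enters only through additive weights on subsets of outcomes, and the regret is the largest root of their matching polynomial. The weights on pairs determine the regret up to an additive term, which accounts for the appearance of Hermite polynomials in the original game.

Several questions remain open. At fractional volumes we have bounds but no general formula. Our bookmaker may update all odds after every bet, and we have not solved the game in which several markets receive bets at once. We have also not determined the value when a market offers only unions of outcomes, such as a winner market on an event whose outcomes are exact scores. Finally, it would be useful to have a polynomial-time strategy with regret $O(\sqrt d+b)$ for every book.

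\appendix

\section{Proof of Lemma~\ref{lem:region}}\label{app:region}

For $j\notin U$ and $v\in\B_{U+j}(c)$, define
\[
 \rho_{j,U}=\frac{Z_U}{Z_{U+j}}=\frac1{v(j)-\phi_{j,U}}>0,
\]
where the second equality is \eqref{eq:rec}. On $\B_W(c)$, for $B=\{j_1,\dots,j_n\}\subseteq W$, telescoping gives
\begin{equation}\label{eq:tel}
 \frac{Z_{W\setminus B}}{Z_W}=\prod_{l=1}^n\rho_{j_l,\,W\setminus\{j_1,\dots,j_l\}} .
\end{equation}

\paragraph{Part (a).}
Let $\mathcal C$ be the class of nonnegative, nondecreasing, convex functions on $[0,1]$. It is closed under sums and products, and it contains the reciprocal of every positive, nonincreasing, concave function. We use induction on $|W|$, evaluating everything at $(v_t,c_t)$. For $W=\emptyset$ we have $\B_W=\R^K$ and $\phi_{k,W}=0$.

Let $W\ne\emptyset$, and let $U+j\subseteq W$ with $j\notin U$. By the induction hypothesis, $v_t\in\B_U(c_t)$ and $\phi_{j,U}\in\mathcal C$. Hence $v_t(j)-\phi_{j,U}$ is nonincreasing and concave in $t$. It is positive at $t=1$, and so on all of $[0,1]$. By \eqref{eq:rec}, $Z_{U+j}>0$ and $\rho_{j,U}\in\mathcal C$. This proves $v_t\in\B_W(c_t)$. Each weight $(c_t)_{B+k}$ also belongs to $\mathcal C$, so \eqref{eq:phi} and \eqref{eq:tel} give $\phi_{k,W}\in\mathcal C$.

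\paragraph{Part (b).}
Let $c'$ agree with $c$ on the subsets of $U+k$ and vanish elsewhere. For $B\subseteq U$,
\[
 Z_{W\setminus B}(v;c')=Z_{U\setminus B}(v;c)\prod_{j\in W\setminus U}v(j),
\]
and $c'_{B+k}=0$ for every other $B\subseteq W$. Hence $\phi_{k,U}(v;c)=\phi_{k,W}(v;c')$, which is at most $\phi_{k,W}(v;c)$ by (a). If $v(k)>\phi_{k,W}$, it follows from \eqref{eq:rec} that $Z_{U+k}>0$ for all $U\subseteq W$, so $v\in\B_{W+k}(c)$. The converse is immediate from \eqref{eq:rec}.

\paragraph{Part (c).}
We again use induction on $|W|$, the empty case being trivial. For $j\in W$, part (b) gives
\[
 \B_W(c)=\{v\in\B_{W-j}(c):\ v(j)-\phi_{j,W-j}(v;c)>0\},
\]
which is convex by the induction hypothesis. Whenever $U+j\subseteq W$ and $j\notin U$, the function $v(j)-\phi_{j,U}$ is positive and concave on $\B_W(c)$, so $\rho_{j,U}$ is log-convex there. By \eqref{eq:tel}, every ratio $Z_{W\setminus B}/Z_W$ is log-convex and hence convex. Their nonnegative combination $\phi_{k,W}$ is therefore convex.

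\paragraph{Part (d).}
Let $I=\{x:x\one-s\in\B(c)\}$. This set is open. It contains all large $x$, because each $Z_U(x\one-s;c)$ is monic in $x$. It is closed upward by (a), and it is contained in $(\max_js(j),\infty)$. Thus $I=(x_0,\infty)$ for some $x_0\ge\max_js(j)$, and by continuity $Z_U(x_0\one-s;c)=0$ for some $U$. On $\B(c)$, repeated use of \eqref{eq:rec} and the nonnegativity of the thresholds gives
\begin{equation}\label{eq:product}
 0<Z(v;c)\le Z_U(v;c)\prod_{j\notin U}v(j).
\end{equation}
Letting $x\downarrow x_0$ shows that $Z(x_0\one-s;c)=0$. Since $Z(x\one-s;c)>0$ on $I$, the largest real root is $x_0$. \qed

\section{Proof of Theorem~\ref{thm:graph}}\label{app:graph}

Put $c=c(T)$. Regard $g$ as the weight system that agrees with $c$ on pairs and vanishes on larger sets, so that $\lambda(G)=\lambda(g)$. By Theorem~\ref{thm:main}, $R^\star=\lambda(c)$. Parts (a) and (d) of Lemma~\ref{lem:region} show that $\lambda$ is nondecreasing in the weights. Hence $\lambda(G)\le R^\star$.

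\paragraph{The upper bound.}
Fix $x>\lambda(G)$, so that $x\one\in\B(g)$. Quantities with a hat are evaluated at $(x\one;g)$, and the others at $((x+b)\one;c)$. We prove by induction on $|W|$ that
\begin{equation}\label{eq:compare}
 (x+b)\one\in\B_W(c)\qquad\text{and}\qquad\phi_{k,W}\le\hat\phi_{k,W}\ \text{ for all }k\notin W .
\end{equation}
This is trivial for $W=\emptyset$. Otherwise, for each $j\in W$, the induction hypothesis and \eqref{eq:rec} give
\[
 \frac{Z_W}{Z_{W-j}}=x+b-\phi_{j,W-j}\ \ge\ b+\frac1{\hat\rho_{j,W-j}}\ >\ 0 .
\]
This proves the first claim in \eqref{eq:compare}. Writing $\rho_j=\rho_{j,W-j}$ and $\hat\rho_j=\hat\rho_{j,W-j}$, it also shows that
\begin{equation}\label{eq:rho}
 b\rho_j<1\qquad\text{and}\qquad\frac{\rho_j}{1-b\rho_j}\le\hat\rho_j .
\end{equation}
For $B\subseteq W$ of size $n\ge1$, we combine \eqref{eq:tel}, Lemma~\ref{lem:region}(b) and the arithmetic--geometric mean inequality to get
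\[
 \frac{Z_{W\setminus B}}{Z_W}\le\prod_{j\in B}\rho_j\le\frac1n\sum_{j\in B}\rho_j^n .
\]
If $k\in S_i\setminus W$, then $|W\cap S_i|\le|S_i|-1$. So each $j\in W\cap S_i$ lies in at most $\binom{|S_i|-2}{n-1}$ subsets of $W\cap S_i$ of size $n$. Also, $(n-1)!\binom{|S_i|-2}{n-1}w_i^{n-1}\le b^{n-1}$, with the convention $0^0=1$. Therefore
\begin{align*}
 \phi_{k,W}
 &=\sum_{i:\,k\in S_i}T_i\sum_{n\ge1}n!\,w_i^{n+1}\sum_{B\subseteq W\cap S_i,\ |B|=n}\frac{Z_{W\setminus B}}{Z_W}\\
 &\le\sum_{i:\,k\in S_i}T_iw_i^2\sum_{j\in W\cap S_i}\ \sum_{n\ge1}b^{n-1}\rho_j^n\\
 &=\sum_{j\in W}g_{\{j,k\}}\frac{\rho_j}{1-b\rho_j}
 \ \le\ \sum_{j\in W}g_{\{j,k\}}\hat\rho_j=\hat\phi_{k,W},
\end{align*}
where the last line uses \eqref{eq:rho}. This completes the induction. Taking $W=[K]$ gives $\lambda(c)<x+b$, and we let $x\downarrow\lambda(G)$.

\paragraph{The consequences.}
The bounds $\sqrt d\le\lambda(G)\le2\sqrt d$ are classical \citep[cf.][]{heilmann}, and we recall the argument for $d>0$. Keeping only the edges at a vertex of weighted degree $d$ leaves the polynomial $x^{K-2}(x^2-d)$, so monotonicity gives $\lambda(G)\ge\sqrt d$. For $x>2\sqrt d$, induction on $|W|$ gives
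\[
 \hat\phi_{k,W}=\sum_{j\in W}g_{\{j,k\}}\hat\rho_{j,W-j}\le\sqrt d
 \qquad\text{and}\qquad 0<\hat\rho_{k,W}<\frac1{\sqrt d}.
\]
Thus $x\one\in\B(g)$, and $\lambda(G)\le2\sqrt d$.

If every $S_i$ equals $[K]$, then $G$ is complete and all its edges have weight $Q$. Counting its matchings by size gives, for $Q>0$,
\[
 Z(x\one;g)=\sum_{m=0}^{\lfloor K/2\rfloor}\frac{K!\,(-Q)^m}{m!\,(K-2m)!\,2^m}\,x^{K-2m}=Q^{K/2}\,\mathrm{He}_K\bigl(x/\sqrt Q\bigr).
\]
Hence $\lambda(G)=\beta_K\sqrt Q$, which proves \eqref{eq:hermite}. \qed

\section{Proof of Remark~\ref{rem:complexity}}\label{app:complexity}

\paragraph{One market.}
Let $S=[K]$ in Lemma~\ref{lem:bookmaker}. For $v\in\cB(c)$, passing to the limit in \eqref{eq:key} gives
\[
 Z_U(u;c^-)\ge\tau w\sum_{j\in U}Z_{U-j}(u;c^-).
\]
Since $Z_\emptyset=1$, induction on $|U|$ shows that every $Z_U(u;c^-)$ is positive. So we may set $\varepsilon=0$ in \eqref{eq:odds}, and \eqref{eq:symmetric} yields \eqref{eq:single}. With $y=v+h\one$, all the $\sigma_m(y)$ can be computed in $O(K^2)$ operations. As in \citet{tal}, the recurrence
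\[
 \sigma_m\bigl((y(j))_{j\ne k}\bigr)=\sigma_m(y)-y(k)\,\sigma_{m-1}\bigl((y(j))_{j\ne k}\bigr)
\]
then gives all the terms of \eqref{eq:single} in $O(K^2)$ further operations.

\paragraph{General books.}
The identity $Z_{W+k}=v(k)Z_W-\sum_{\emptyset\ne B\subseteq W}c_{B+k}Z_{W\setminus B}$ computes all the $Z_U$, as polynomials in $\varepsilon$, with $3^K\operatorname{poly}(K)$ operations per market. The limit in \eqref{eq:odds} is read from their lowest-order coefficients. Lemma~\ref{lem:bookmaker} requires only that $v\in\cB(c(h))$. So if $x$ is the initial level, using $v=x\one-s$ throughout keeps $v\in\cB(c(h))$, and hence $\max_ks(k)\le x$.

\paragraph{Hardness.}
\citet{harvey} proved that membership in Shearer's region is $\#\mathrm P$-hard in general. We give a direct Turing reduction for our case. Let $G$ be a simple graph on $[K]$ with matching polynomial $\mu_G$, and place a market with unit limit and volume on each edge. Fix a vertex $k$ and an integer $x>2K$, so that $x\one\in\B(g)$. By Theorem~\ref{thm:alg} and Lemma~\ref{lem:region}(b) and (d), we have $R^\star_h(y\e_k)\le x$ if and only if
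\[
 y<x+\varepsilon-\phi_k\bigl((x+\varepsilon)\one;g\bigr)\quad\text{for all }\varepsilon>0 .
\]
The right side is continuous and strictly increasing in $\varepsilon\ge0$. By \eqref{eq:rec}, the condition is therefore $y\le\mu_G(x)/\mu_{G-k}(x)$. By \eqref{eq:product}, this is a ratio of positive integers that are at most $x^K$. Binary search and rational reconstruction recover it with polynomially many queries. Deleting the vertices one at a time and multiplying the ratios gives $\mu_G(x)$. Interpolation at $x=2K+1,\dots,3K+1$ then gives $\mu_G$. Finally, $|\mu_G(0)|$ is the number of perfect matchings of $G$, which is $\#\mathrm P$-hard to compute \citep{valiant}. \qed

\end{document}
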